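\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\fl}{f_{\log}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Exact Gradients of Cells in Multidimensional\\ Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Leaky cell of Leifert et al.\ is a multidimensional memory cell whose gradient cannot explode, need not vanish, and can be switched at the output. These guarantees concern the truncated gradient, which ignores all recurrent weights. We study the exact gradient of a whole layer. In every dimension above one it can grow exponentially on a bounded input, however small the recurrent weights are. Under a norm bound on the other gates, the connections to the gates that mix the dimensions determine the worst-case growth: it is bounded, of order $n^{k/2}$ for an explicit integer $k$, or exponential in the distance $n$. We then multiply the recurrent input of these gates by the square root of one minus the forget gate. The resulting layer has the same parameters and has all three properties for the exact gradient. The required weight condition involves neither the image size nor the memory length. No exponent below one half achieves this.
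\end{abstract}

\section{Introduction}

A multidimensional recurrent neural network processes an image or a volume by passing states along each of its $D$ axes \cite{graves}. Two distant positions are joined by exponentially many paths, so a cell that is stable on sequences may be unstable on images. Leifert, Strau\ss, Gr\"uning, Wustlich and Labahn \cite{leifert} showed that this happens to the long short-term memory (LSTM). They proposed the Leaky cell, which averages its $D$ previous states with weights supplied by \emph{lambda gates}. Their main theorem gives this cell three properties: a not exploding gradient (NEG), a not vanishing gradient (NVG) and a controllable output dependency (COD).

That theorem treats one cell and differentiates as if the recurrent weights were zero. The networks in \cite{leifert} are trained with the exact gradient, and control of the gradient of the coupled system is left aside there as a hard problem. We address this problem for one recurrent layer of arbitrary width and dimension.

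Section~\ref{S:previous} reviews earlier stability results. Section~\ref{S:layers} states the three properties for the exact gradient and places the Leaky cell in a family with one parameter $\alpha\ge0$. Section~\ref{S:growth} determines how fast the exact gradient of the Leaky cell ($\alpha=0$) can grow, and shows that shrinking the weights does not prevent an explosion. Section~\ref{S:damping} contains the main result, Theorem~\ref{T:main}: for $\alpha\ge\frac12$, and for no smaller $\alpha$, a bound on the recurrent weights gives all three properties without truncation. The proofs are collected in Appendix~\ref{S:proofs}.

\section{Previous Work}\label{S:previous}

\subsection{Multidimensional Cells}

The truncated gradient goes back to the analysis of the LSTM by Hochreiter and Schmidhuber \cite{lstm}. Besides the Leaky cell, Leifert et al.\ \cite{leifert} analyse two relatives with it. The \emph{LSTM Stable cell} has an independent input gate, and the \emph{LeakyLP cell} has a second output gate.

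Later stability theorems for grids and directed acyclic graphs include those for spatial propagation networks \cite{spn,gspn} and for the pLSTM of P\"oppel et al.\ \cite{plstm}. They normalise the transition weights or allow only one path between two states. In these models the gates do not depend on the state. The recurrence is therefore linear, and the exact and truncated gradients coincide. The terms studied here are the ones that this restriction removes.

\subsection{Gates That Depend on the State}

For sequences, conditions on the weights that control the full nonlinear recurrence are known for the LSTM \cite{miller}, the gated recurrent unit \cite{bonassi} and the minimal gated unit \cite{decarli}. These are contraction conditions, under which perturbations decay at a uniform exponential rate. In \cite[Corollary~1]{bonassi}, for example, the admissible recurrent weights of the update gate tend to zero as its largest activation tends to one. Our condition allows forget gates arbitrarily close to one, as NVG requires. Moreover, the main difficulty below is absent for sequences, where there is only one previous state to average.

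Several of our ingredients have precedents. Mertens and Zamir \cite{mz} proved that the expected variation of a bounded martingale over $n$ steps is at most of order $\sqrt n$ and can have this order. De Meyer \cite{demeyer} related this to the central limit theorem. The same mechanism underlies our upper and lower bounds, and we prove the estimates that we need. Multiplying a recurrent input by a gate is the idea of the reset gate \cite{cho}. A square-root factor depending on the decay rate is used in \cite{orvieto} to normalise the input of a linear recurrence.

\section{Layers and Their Properties}\label{S:layers}

As in \cite{leifert}, positions $x\in\IN^D$ are called \emph{dates}. The \emph{level} of $x$ is $|x|=\sum_dx_d$, and its predecessors are $x-e_1,\dots,x-e_D$. The order $p\le x$ is coordinatewise, and $p<x$ means $p\le x$ and $p\ne x$. States and outputs outside $\IN^D$ are zero.

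A layer is a finite set $H$ of cells. Each cell has an input unit, a forget gate (FG), an output gate (OG) and $D$ lambda gates (LG). At date $x$, unit $\gamma$ of cell $c$ receives a \emph{drive} $\beta^x_{c,\gamma}$, which is its feed-forward input including the bias, and the recurrent input
\[
r^x_{c,\gamma}=\sum_{h\in H}\sum_{d=1}^D w_{c,\gamma;h,d}\,y_h^{x-e_d}.
\]
We omit $c$ and $x$ when they are clear, and write $\fl(z)=1/(1+e^{-z})$.

\begin{definition}[$\alpha$-Leaky layer]\label{D:layer}
Let $\alpha\ge0$. Every cell computes the activations
\begin{gather*}
u=\tanh(\beta_\inp+r_\inp),\qquad \phi=\fl(\beta_\phi+r_\phi),\qquad \omega=\fl(\beta_\omega+r_\omega),\\
\ell_d=\fl\big(\beta_{\la,d}+(1-\phi)^\alpha\,r_{\la,d}\big),\qquad d=1,\dots,D,
\end{gather*}
and then its state $s$ and output $y$ from
\begin{equation}\label{E:update}
\la_d=\frac{\ell_d}{\ell_1+\dots+\ell_D},\qquad
\bar s=\sum_d\la_ds^{x-e_d},\qquad
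s^x=(1-\phi)u+\phi\bar s,\qquad
y^x=\omega\tanh s^x .
\end{equation}
\end{definition}

The case $\alpha=0$ is the Leaky cell of \cite{leifert}. The LSTM Stable cell replaces the factor $1-\phi$ in \eqref{E:update} by a logistic gate $\iota$. The LeakyLP cell replaces the output by $\tanh(\omega_0s+\omega_1\bar s)$ with two logistic OGs. In Definition~\ref{D:layer}, all states and outputs lie in $[-1,1]$.

The properties in \cite{leifert} quantify over all gate activations. Accordingly we allow arbitrary real drives. Any activations $u\in(-1,1)$ and $\phi,\omega,\ell_d\in(0,1)$ are produced by exactly one choice of drives, found by solving the equations date by date. If the matrix of feed-forward weights has full row rank, bounded drives come from bounded inputs.

The \emph{exact gradient} is
\[
J_{ch}(q,p)=\frac{\partial s_c^q}{\partial s_h^p},
\]
with the drives held fixed and all recurrent connections differentiated. The \emph{truncated gradient} $T_{ch}(q,p)$ holds the activations fixed instead. It is zero for $c\ne h$. We measure the worst case by
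\[
G(n)=\sup\big\{|J_{ch}(q,p)|:\ c,h\in H,\ p\le q,\ |q-p|\le n,\ \text{all drives}\big\}.
\]

\begin{definition}[Exact NEG, exact NVG, COD]\label{D:properties}
\leavevmode
\begin{itemize}
\item A layer has \emph{exact NEG} if $G(n)\le1$ for all $n$.
\item It allows \emph{exact NVG} if for every cell $c$, all $p_\inp\le p_\out$ and every $\delta>0$ there are activations of the FG and LGs of $c$ such that, whatever the other activations in the layer are,
\[
\frac{\partial s_c^q}{\partial u_c^p}\in
\begin{cases}
[1-\delta,1]&\text{if }p=p_\inp\text{ and }p_\inp\le q\le p_\out,\\
[-\delta,\delta]&\text{otherwise.}
\end{cases}
\]
\item It allows \emph{COD} if there are $0<\delta_2<\delta_1<1$ such that, for every cell, date and history, one gate setting gives $\partial y/\partial s\in[\delta_1,1]$ and another gives $\partial y/\partial s\in[0,\delta_2]$.
\end{itemize}
\end{definition}

These are the definitions of \cite{leifert} with the truncation removed. We bound absolute values because negative weights can make exact derivatives negative.

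For a type of unit $\gamma$, let $W_\gamma$ be the largest value of $\sum_{h,d}|w_{c,\gamma;h,d}|$ over all units of that type. This defines $W_\inp,W_\phi,W_\omega$ and $W_\la$. Put
\begin{equation}\label{E:ab}
a=W_\inp+2W_\phi,\qquad b=W_\la(1+\alpha W_\phi).
\end{equation}

\section{Growth of the Exact Gradient}\label{S:growth}

A perturbation that reaches the input unit or the FG enters the state with a factor $1-\phi$. Its effect is thus offset by what the cell forgets. In the Leaky cell, a perturbation that reaches an LG carries no such factor, and it can accumulate while the cell stores information. The resulting growth depends on how often a signal can pass through an LG.

\begin{definition}[Lambda depth]
The \emph{connection graph} has vertex set $H$. It has an edge $h\to c$, possibly a loop, if some recurrent weight from $y_h$ to a unit of $c$ is nonzero. The edge is a \emph{$\la$-edge} if one of these nonzero weights belongs to an LG. The \emph{lambda depth} $k\in\{0,1,\dots,\infty\}$ is the supremum of the number of $\la$-edges on a directed walk, counted with multiplicity.
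\end{definition}

So $k=\infty$ exactly when a $\la$-edge lies on a directed cycle. This is the case in every fully connected layer.

\begin{theorem}[Growth for $\alpha<\frac12$]\label{T:growth}
Let $D\ge2$, $0\le\alpha<\frac12$ and $\nu=2/(1-2\alpha)$. For any recurrent weights there is a constant $C$ such that the following holds for all $n\ge1$.
\begin{enumerate}
\item[(i)] Let $k<\infty$. Then $G(n)\ge n^{k/\nu}/C$. If $\alpha=0$, $a<1$ and $W_\omega\le4$, then also $G(n)\le Cn^{k/2}$.
\item[(ii)] Let $k=\infty$, and multiply all recurrent weights of the LGs by any $t\in(0,1]$. There are a cell $h$, one bounded family of drives, an integer $1\le L\le Ct^{-\nu}$ and dates $p_0<p_1<\cdots$ such that
\[
|p_i-p_0|=iL\qquad\text{and}\qquad |J_{hh}(p_i,p_0)|\ge3^i\qquad\text{for all }i .
\]
If $a<1$ and $W_\omega\le4$, then also $G(n)\le C\exp(Ct^\nu n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
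The upper bounds are in Appendix~\ref{A:upper} and the lower bounds in Appendix~\ref{A:lower}.
\end{proof}

For Leaky layers with $a<1$ and $W_\omega\le4$ this is a complete classification. The function $G$ is bounded if $k=0$, has order $n^{k/2}$ if $0<k<\infty$, and grows exponentially at a rate of order $t^2$ if $k=\infty$. In particular, a Leaky layer with a bounded exact gradient has no recurrent weight into any LG.

\section{Damping the Lambda Gates}\label{S:damping}

The factor $(1-\phi)^\alpha$ lets us keep these weights. For $\alpha=1$, an estimate of a single update would suffice. For $\alpha=\frac12$, the contribution of the LGs to one update can be far larger than the amount $1-\phi$ that is forgotten. However, the LGs matter only where the previous states differ, and averaging uses up these differences. This bounds their total contribution over all dates.

To state the result, let
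\[
K_c(q,p)=\sum_{p<x\le q}T_{cc}(q,x)\,(1-\phi_c^x).
\]
It is the share of the state $s_c^q$ that was written at dates after $p$.

\begin{theorem}[Properties for $\alpha\ge\frac12$]\label{T:main}
Let $D\ge2$ and $\alpha\ge\frac12$. Suppose that $W_\omega\le4$ and
\begin{equation}\label{E:kappa}
\kappa:=W_\inp+2W_\phi+2W_\la(1+\alpha W_\phi)\le1 .
\end{equation}
Then the $\alpha$-Leaky layer has exact NEG and allows exact NVG and COD. For all drives, all cells $c,h$ and all $p\le q$, the quantities $J=J_{ch}(q,p)$, $T=T_{ch}(q,p)$ and $K=K_c(q,p)$ satisfy
\begin{equation}\label{E:main}
|J-T|\le\kappa\sqrt{K(1-T)}\le\kappa\,(1-T).
\end{equation}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{A:main}.
\end{proof}

The truncated gradient depends only on the activations, and it equals the exact gradient of a layer without recurrent weights. For $D\ge2$, the main theorem of \cite{leifert} is therefore the case of Theorem~\ref{T:main} in which these weights vanish. The constants in \eqref{E:main} do not depend on $D$, on $|H|$ or on the distance. The estimate also shows that the truncation error tends to zero precisely in the regime for which the cell is designed, namely when little is overwritten.

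By Theorem~\ref{T:growth} the exponent is optimal: exact NEG holds for all sufficiently small recurrent weights if and only if $\alpha\ge\frac12$.

\subsection{The Leaky Cell with Limited Memory}

If the FGs stay below $1-1/\tau$, the original cell needs no modification. Bounding each update separately would require $W_\la$ of order $1/\tau$. The correct order is $1/\sqrt\tau$.

\begin{corollary}\label{C:tau}
Let $D\ge2$, $\alpha=0$ and $\tau\ge2$, and admit only drives for which all FGs are at most $1-1/\tau$.
\begin{enumerate}
\item[(i)] If $W_\omega\le4$ and $\kappa_\tau:=a+2W_\la\sqrt\tau\le1$, then \eqref{E:main} holds with $\kappa_\tau$ in place of $\kappa$. In particular $|J|\le1$.
\item[(ii)] Consider one cell whose only recurrent weights are $t\in(0,1]$ times a fixed nonzero array of LG weights. There is a constant $C$, independent of $t$ and $\tau$, such that $t\sqrt\tau\ge C$ implies exponential growth of the exact gradient for some admissible bounded drives.
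\end{enumerate}
\end{corollary}

\subsection{The LSTM Stable and LeakyLP Cells}

The explosion also affects the other two cells, and the damping carries over to the LeakyLP cell, which is the one recommended in \cite{leifert}.

\begin{corollary}\label{C:other}
Let $D\ge2$.
\begin{enumerate}
\item[(i)] Suppose that a cell in an LSTM Stable or LeakyLP layer has a nonzero weight from its own output to one of its LGs. Then the exact gradient grows exponentially for some bounded drives.
\item[(ii)] Give a LeakyLP layer the LGs of Definition~\ref{D:layer} with $\alpha\ge\frac12$. If $W_{\omega_0},W_{\omega_1}\le1$ and $\kappa\le\frac15$, it has exact NEG and allows exact NVG and COD.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{A:cor}.

\section{Conclusion}

Averaging the previous states stabilises the truncated gradient, but the recurrent weights of the averaging gates open a second route to an explosion. We determined the growth that they cause and showed that a factor $\sqrt{1-\phi}$, with optimal exponent, extends NEG, NVG and COD to the exact gradient of a layer.

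The results concern one layer and worst-case drives. Condition \eqref{E:kappa} is sufficient, and we do not claim that it is necessary. We have run no experiments, so the effect of the damping on recognition rates remains to be measured.

\appendix
\section{Proofs}\label{S:proofs}

\subsection{The Linearised Layer}

Fix a cell $h$ and a date $p$. A dot denotes the exact derivative with respect to $s_h^p$. At $p$ we have $\dot s_h=1$ and $\dot s_c=0$ for $c\ne h$. All derivatives vanish at dates $x\not\ge p$.

Let $x>p$ and put $\xi_d=\dot\ell_d/\ell_d$. From $\dot\phi=\phi(1-\phi)\dot r_\phi$ and $\dot\la_d=\la_d(\xi_d-\sum_{d'}\la_{d'}\xi_{d'})$ we obtain, for every cell,
\begin{align}
\dot s^x&=\phi\sum_d\la_d\,\dot s^{x-e_d}+R^x,\label{E:lin}\\
R^x&=(1-\phi)\big[(1-u^2)\dot r_\inp+\phi(\bar s-u)\dot r_\phi\big]+\phi\sum_d\la_d\,(s^{x-e_d}-\bar s)\,\xi_d,\label{E:R}\\
\xi_d&=(1-\ell_d)(1-\phi)^\alpha\big(\dot r_{\la,d}-\alpha\phi\,r_{\la,d}\,\dot r_\phi\big),\label{E:xi}\\
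\dot y^x&=\omega\tanh'(s^x)\,\dot s^x+\omega(1-\omega)\tanh(s^x)\,\dot r_\omega .\label{E:y}
\end{align}
The last equation also holds at $x=p$. Let $Y^x$ be the largest $|\dot y|$ of any cell at a predecessor of $x$, and let $\sigma\ge0$ be given by $\sigma^2=\sum_d\la_d(s^{x-e_d}-\bar s)^2$. Since $|\bar s-u|\le2$ and $|r_{\la,d}|\le W_\la$,
\begin{equation}\label{E:Rbound}
|R^x|\le a(1-\phi)\,Y^x+b\,\phi\,\sigma\,(1-\phi)^\alpha\,Y^x .
\end{equation}

\begin{lemma}\label{L:output}
If $W_\omega\le4$, then $|\dot y^x|\le\max\{|\dot s^x|,Y^x\}$.
\end{lemma}
\begin{proof}
Put $g=|\tanh s^x|$. By \eqref{E:y}, $|\dot y^x|$ is at most the stated maximum times
\[
\omega\big(1-g^2+4g(1-\omega)\big)\le\omega+4\omega(1-\omega)^2\le\omega+(1-\omega)=1.\qedhere
\]
\end{proof}

For a cell $c$ and a date $q\ge p$, define a random walk that starts at $q$ and uses the activations of $c$. At a date $x>p$ it is killed with probability $1-\phi^x$ and moves to $x-e_d$ with probability $\phi^x\la_d^x$. It stops at the first date that is not greater than $p$. For $x>p$ let $\pi(x)$ be the probability that it visits $x$. Sums weighted by $\pi$ run over these dates.

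\begin{lemma}\label{L:walk}
With $J,T,K$ as in Theorem~\ref{T:main}, and for arbitrary weights and $\alpha$,
\[
J=T+\sum_x\pi(x)R^x,\qquad
K=\sum_x\pi(x)(1-\phi^x)\le1-T,\qquad
\sum_x\pi(x)\phi^x(\sigma^x)^2\le\min\{1,4(1-T)\}.
\]
Moreover $T\in[0,1]$, and the sum of $\pi$ over any one level is at most $1$.
\end{lemma}
\begin{proof}
Let $P$ be the probability of stopping at $p$. Iterating \eqref{E:lin} without $R$ gives $T=P$ for $c=h$ and $T=0$ otherwise. In the same way $\pi(x)=T_{cc}(q,x)$. Iterating \eqref{E:lin} with $R$ gives the formula for $J$. The number $K$ is the probability of being killed, so $K\le1-P\le1-T$. The walk visits each level at most once.

Let $V_i$ be the state of $c$ at the position of the walk after $i$ steps. If the walk has been killed at $x$, let $V_i=u^x$ instead. By \eqref{E:update}, $(V_i)$ is a martingale in $[-1,1]$, and it is constant after finitely many steps. At $x$, the conditional variance of the next increment is at least
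\[
\phi\sum_d\la_d(s^{x-e_d}-s^x)^2\ge\phi\sigma^2 .
\]
Martingale increments are orthogonal, so $\sum\pi\phi\sigma^2\le\operatorname{Var}V_\infty\le1$. Finally, $V_\infty=s_c^p$ with probability at least $P$. Hence
\[
\operatorname{Var}V_\infty\le\E(V_\infty-s_c^p)^2\le4(1-P)\le4(1-T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:growth}: Upper Bounds}\label{A:upper}

Assume $a<1$ and $W_\omega\le4$, and fix the drives, $h$ and $p$.

\paragraph{The exponential bound.}
Let $M(n)$ be the largest $|\dot s|$ of any cell at a date $x\ge p$ with $|x-p|\le n$. By Lemma~\ref{L:output} and induction on the level, it also bounds $|\dot y|$ at these dates. Let $|q-p|\le n$. Since $\frac12+\alpha+\frac1\nu=1$, H\"older's inequality and Lemma~\ref{L:walk} give
\[
\sum\pi\,\phi\sigma(1-\phi)^\alpha Y
\le\Big(\sum\pi\phi\sigma^2\Big)^{1/2}K^\alpha\Big(\sum\pi Y^\nu\Big)^{1/\nu}
\le\Big(\sum_{i<n}M(i)^\nu\Big)^{1/\nu},
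\]
where the factor $K^\alpha$ is absent for $\alpha=0$. With \eqref{E:Rbound} we get
\[
M(n)\le1+aM(n)+b\Big(\sum_{i<n}M(i)^\nu\Big)^{1/\nu}.
\]
Put $B=2/(1-a)$. Then $M(n)^\nu\le B^\nu+(Bb)^\nu\sum_{i<n}M(i)^\nu$, and induction gives
\[
M(n)^\nu\le B^\nu\big(1+(Bb)^\nu\big)^n .
\]
Scaling the LG weights by $t$ multiplies $b$ by $t$ and leaves $a$ unchanged. This proves the upper bound in (ii).

\paragraph{The polynomial bound.}
Let $\alpha=0$ and $k<\infty$. Let $H_j$ consist of the cells $c$ for which every walk in the connection graph ending at $c$ has at most $j$ $\la$-edges. Thus $H_{-1}=\emptyset$ and $H_k=H$. An edge into $H_j$ starts in $H_j$, and a $\la$-edge into $H_j$ starts in $H_{j-1}$.

Fix $n$, and let $M_j$ be the largest $|\dot s|$ of a cell of $H_j$ within distance $n$ of $p$, with $M_{-1}=0$. Lemma~\ref{L:output}, applied to the layer $H_j$, shows that $M_j$ also bounds the corresponding $|\dot y|$. For $\alpha=0$, equation \eqref{E:xi} involves only outputs that arrive over $\la$-edges. A cell of $H_j$ therefore satisfies
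\[
|R^x|\le a(1-\phi)M_j+b\phi\sigma M_{j-1}.
\]
By Lemma~\ref{L:walk} and the Cauchy--Schwarz inequality, $\sum\pi\phi\sigma\le\sqrt n$. Hence $(1-a)M_j\le1+b\sqrt n\,M_{j-1}$, which gives $M_k\le Cn^{k/2}$. \qed

\subsection{Proof of Theorem \ref{T:growth}: Lower Bounds}\label{A:lower}

We first work with saturated gates and remove the saturation at the end. A \emph{configuration} assigns to each cell and date values $u\in[-1,1]$, $\phi,\omega\in[0,1]$ and $\ell\in[0,1]^D\setminus\{0\}$. It determines states and outputs by \eqref{E:update} and derivatives by \eqref{E:lin}--\eqref{E:y}, with the convention $0^0=1$. At any fixed date these are continuous functions of finitely many activations. Hence the supremum $G(n)$ is unchanged if it is taken over all configurations.

An OG is \emph{closed} if $\omega=0$, and then $y=\dot y=0$. Otherwise it is \emph{open}. Unless specified differently, we set $u=\phi=\omega=0$ and $\ell=e_1$. A cell \emph{copies} from direction $d$ if $\phi=1$ and $\ell=e_d$. In that case $R=0$, so it reproduces both the state and its derivative from $x-e_d$.

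Call an edge an \emph{$\omega$-edge} if all its nonzero weights belong to the OG. A \emph{link} from $h$ to $c$ is a walk
\[
h=h_0\to h_1\to\dots\to h_j\to c,\qquad j\ge0,
\]
whose first $j$ edges are $\omega$-edges and whose last edge is not. It is a \emph{$\la$-link} if the last edge is a $\la$-edge. We require its cells to be distinct, except that $h=c$ is allowed in a $\la$-link.

\begin{lemma}[Blocks]\label{L:block}
Let $D\ge2$ and $\alpha<\frac12$, and scale the LG weights by $t\in(0,1]$. Take a link from $h$ to $c$ and a date $p$ with $s_h^p=0$. There are a date $p'>p$ and a configuration of the levels $|p|+1,\dots,|p'|$ with the following properties.
\begin{enumerate}
\item[(a)] We have $s_c^{p'}=0$. On level $|p'|$ all OGs are closed and all FGs are at most $\frac12$.
\item[(b)] The linear map that sends the derivatives $(\dot s,\dot y)$ on level $|p|$ to those on level $|p'|$ has a single nonzero entry, given by $\dot s_c^{p'}=A\,\dot s_h^p$.
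\item[(c)] If the link is not a $\la$-link, $A$ and $p'-p$ do not depend on $t$. For a $\la$-link and any integer $m\ge1$, we can achieve $|p'-p|\le Cm$ and $A\ge t\,m^{1/\nu}/C$, with $C$ independent of $m$ and $t$.
\end{enumerate}
Up to translation, the construction does not depend on $p$.
\end{lemma}

\begin{proof}
The block begins with $h$ copying from $p$ to $p+e_1$. We use $p+e_1$ as the origin of coordinates and normalise $\dot s_h=1$ there. The block ends with a \emph{reset}: after the last date $x$ constructed below, cell $c$ at $p'=x+e_1$ takes $\phi=\frac12$, $\ell=e_1$ and $u=-s_c^x$. No OG will be open on level $|x|$. The reset therefore produces the state $0$ and halves the derivative, and all other derivatives on level $|p'|$ vanish. It remains to construct the part in between.

\paragraph{Relays.}
Choose directions $d_0,\dots,d_j$ as follows. For $i<j$, the OG of $h_{i+1}$ has a nonzero weight from $y_{h_i}$ in direction $d_i$. Denote the weights from $y_{h_j}$ in direction $d_j$ to the input unit, the FG and the LGs of $c$ by $w_\inp,w_\phi,tw_1,\dots,tw_D$. We choose $d_j$ so that these are not all zero, and so that $(w_1,\dots,w_D)\ne0$ for a $\la$-link. Put
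\[
z=e_{d_0}+\dots+e_{d_j},\qquad \eta=\frac1{2(1+W_\phi)} .
\]
A \emph{relay ending at $x$} uses the dates $x^{(0)}=x-z$ and $x^{(i+1)}=x^{(i)}+e_{d_i}$. Cell $h$ has $\omega=1$ at $x^{(0)}$. For $1\le i\le j$, cell $h_i$ has $\phi=0$, $u=1$ and $\omega=\eta$ at $x^{(i)}$, so that its state is $1$ with derivative $0$.

Suppose that no other OG is open at a predecessor of $x^{(1)},\dots,x^{(j+1)}=x$. Then the only output that $c$ receives at $x$ is the output $y$ of $h_j$ at $x^{(j)}$. By \eqref{E:y},
\begin{equation}\label{E:relay}
\dot y=\rho\,\tanh'(s_h^{x-z})\,\dot s_h^{x-z}.
\end{equation}
Here $\rho\ne0$ is $(\eta(1-\eta)\tanh1)^j$ times the product of the $j$ chosen OG weights. We have $|y|\le\eta$ if $j\ge1$, and $|y|\le|s_h^{x-z}|$ if $j=0$.

\paragraph{Links that are not $\la$-links.}
Use one relay, ending at $x=z$. If $w_\inp\ne0$, give $c$ the values $\phi=u=0$ at $x$. Then $\dot s_c^x=\rho w_\inp$.

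Otherwise $w_\phi\ne0$. Give $c$ the values $\phi=0$ and $u=-1$ at $x-e_{d_j}$, which is possible because $c\ne h_j$. Its state there is $-1$ with derivative $0$. At $x$ take $\phi=\frac12$, $u=1$ and $\ell=e_{d_j}$. Then \eqref{E:R} gives $\dot s_c^x=-\rho w_\phi/2$.

\paragraph{The configuration for a $\la$-link.}
Since $D\ge2$ and $(w_d)\ne0$, there is $\ell^*\in(0,1)^D$ for which the numbers $(1-\ell_d^*)w_d$ are not all equal. Let $\la$ be the normalisation of $\ell^*$ and put
\[
\theta_d=\rho(1-\ell^*_d)w_d-\sum_{d'}\la_{d'}\,\rho(1-\ell^*_{d'})w_{d'} .
\]
Let $\Theta_1,\Theta_2,\dots$ be independent, each obtained by choosing $d$ with probability $\la_d$ and taking $\theta_d$. They have mean zero and positive variance. Put $Z_i=\Theta_1+\dots+\Theta_i$.

Let $N=j+2$. We work in the box $[0,Nm]^D$ and call the dates $Nx$ with $x\in\{0,\dots,m\}^D$ \emph{coarse}. The \emph{height} of $x$ is $|x|-(D-1)m$. If the height is $i\ge1$, every coordinate of $x$ is at least $i$. The corner $x^*=(m,\dots,m)$ has height $m$. Define
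\[
S(x)=\sum_d\theta_d(m-x_d),\qquad F(S)=\eta\,\mathbf 1_{\{S>0\}},\qquad \phi_*=1-\frac\eta m ,
\]
and note that $\phi_*^m\ge1-\eta\ge\frac12$. Choose $u_*\in\{-1,1\}$ with $u_*\rho w_\phi\le0$. The box is configured as follows.
\begin{itemize}
\item At a date that is not coarse, $c$ copies from a direction in which the coordinate is not divisible by $N$. It thus carries the state and derivative of the coarse date obtained by rounding down.
\item If $h\ne c$, cell $h$ copies from a predecessor in the box at every date of the box except the origin. If $h=c$, it does so at the coarse dates of negative height except the origin. At all these dates $s_h=0$ and $\dot s_h=1$.
\item At a coarse date of height $0$, cell $c$ takes the state $F(S(x))$. For $h\ne c$ use $\phi=0$ and $u=F(S(x))$. For $h=c$ use $\phi=\frac12$, $u=2F(S(x))$ and a unit vector $\ell$ that selects a predecessor in the box.
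\item At a coarse date of positive height, $c$ has $\phi=\phi_*$, $u=u_*$ and $\ell=\ell^*$, and a relay ends at this date.
\end{itemize}
The cubes $Nx+[-(j+1),0]^D$ are disjoint. Hence the relays do not interfere, and no OG is open at a predecessor of a coarse date of height $0$.

Write $s(x)$ and $v(x)$ for the state and derivative of $c$ at $Nx$. The predecessor $Nx-e_d$ carries $s(x-e_d)$ and $v(x-e_d)$. Since $S(x-e_d)=S(x)+\theta_d$, induction on the height $i\ge0$ gives
\begin{equation}\label{E:state}
s(x)=\phi_*^i\,\E F\big(S(x)+Z_i\big)+(1-\phi_*^i)\,u_* .
\end{equation}
In particular $|s(x)|\le2\eta$. For $i\ge1$ put
\begin{equation}\label{E:cov}
Q(x)=\sum_d\la_d\theta_d\,s(x-e_d)=\phi_*^{i-1}\,\E\big[\Theta_1F(S(x)+Z_i)\big].
\end{equation}
The expectation is the covariance of $\Theta_1$ with a nondecreasing function of $\Theta_1$. Thus $Q(x)\ge0$.

\paragraph{The gain of a $\la$-link.}
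At a coarse date of positive height, \eqref{E:lin}--\eqref{E:xi} and \eqref{E:relay} give
\begin{align*}
v(x)={}&\phi_*\sum_d\la_dv(x-e_d)\\
&+\phi_*\Big[\frac\eta m(\bar s-u_*)\rho w_\phi
+t\Big(\frac\eta m\Big)^{\alpha}(1-\alpha\phi_*w_\phi y)\,Q(x)\Big]\tanh'(s_h^{Nx-z})\,\dot s_h^{Nx-z}.
\end{align*}
The first term in the bracket is nonnegative by the choice of $u_*$. Since $|y|\le2\eta$, we have $|w_\phi y|\le1$, and so $1-\alpha\phi_*w_\phi y\ge\frac12$. All coefficients of the recursion are therefore nonnegative.

If $h\ne c$, then $\dot s_h=1$ throughout the box and $v=0$ at height $0$. If $h=c$, then $v=1$ at negative heights and $v=\frac12$ at height $0$. In this case $\dot s_h^{Nx-z}$ is a value of $v$ at a smaller height, and induction gives $v\ge\phi_*^i/2\ge\frac14$ at height $i$. In both cases $\dot s_h^{Nx-z}\ge\frac14$. Using $\tanh'\ge\tanh'(1)$ on $[-1,1]$, we find $\mu>0$, independent of $m$ and $t$, with
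\[
v(x)\ge\phi_*\sum_d\la_dv(x-e_d)+\mu\,t\,m^{-\alpha}Q(x).
\]

Iterate this along the walk $X_0=x^*,X_1,\dots,X_m$ that steps by $-e_d$ with probability $\la_d$. We may identify $S(X_l)$ with $Z_l$. By \eqref{E:cov}, $\E Q(X_l)=\phi_*^{m-l-1}\E[\Theta_{l+1}F(Z_m)]$. Therefore
\begin{equation}\label{E:gain}
v(x^*)\ge\mu\,t\,m^{-\alpha}\sum_{l=0}^{m-1}\phi_*^l\,\E Q(X_l)
=\mu\,t\,m^{-\alpha}\,\phi_*^{m-1}\,\eta\,\E\max\{Z_m,0\}.
\end{equation}
The last expectation is positive for every $m$ and is at least $\sqrt m\,\Pr(Z_m\ge\sqrt m)$. By the central limit theorem it is at least a constant multiple of $\sqrt m$. After the reset, $A=v(x^*)/2\ge t\,m^{1/2-\alpha}/C$, and the length of the block is $DNm+2$.

In every case the computation used no derivative from level $|p|$ other than $\dot s_h^p$. This proves (b).
\end{proof}

\paragraph{The lower bound in (i).}
For $k=0$ it follows from $G\ge1$. For $0<k<\infty$, take a walk with $k$ $\la$-edges. None of its closed subwalks contains a $\la$-edge, so we can delete them. This leaves a path with distinct cells, which we shorten so that it ends with a $\la$-edge. Cutting it after every edge that is not an $\omega$-edge divides it into links, of which $k$ are $\la$-links.

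Start at the date $0$ with the default activations, and place the blocks of these links one after another, all with the same $m$. They occupy disjoint sets of levels, and property (a) supplies the zero state required by the next block. The total length is at most $Cm$, and the product of the gains has absolute value at least $m^{k/\nu}/C$. Since $G$ is nondecreasing and at least $1$, the claim follows.

\paragraph{The lower bound in (ii).}
Some $\la$-edge lies on a simple directed cycle, which may be a loop. Start at the head $h$ of this edge and divide the cycle into links as before. Call the sequence of their blocks a \emph{round}. With $m=\lceil C_1t^{-\nu}\rceil$ and $C_1$ large enough, a round has gain $A$ with $|A|\ge4$ and length $L\le Ct^{-\nu}$. Repeat the round indefinitely, starting at $p_0=0$, and let $p_i$ be the end of round $i$. This configuration takes only finitely many values.

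We now remove the saturation. Replace every $u$ by $(1-\eps)u$ and every gate activation $g$ by $(1-\eps)g+\eps/2$. The new activations lie in a compact subset of the open ranges, and the recurrent inputs are bounded. They are therefore produced by bounded drives.

Let $\Delta_n$ be the largest resulting change of a state on level $n$. The sums $\sum_d\ell_d$ are bounded away from zero, so \eqref{E:update} gives $\Delta_n\le\Delta_{n-1}+O(\eps)$. On the last level of a round, (a) gives $\Delta_n\le\frac12\Delta_{n-1}+O(\eps)$. Hence $\sup_n\Delta_n=O(L\eps)$. It follows that the coefficients of \eqref{E:lin}--\eqref{E:y} converge as $\eps\to0$, uniformly over all dates.

Each of these equations has a bounded number of terms, and each round has $L$ levels. For one sufficiently small $\eps$, the linear map of every round therefore differs from its saturated version by at most $1$ in the operator norm induced by the maximum norm.

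Suppose that $\dot s_h^{p_i}$ has the largest absolute value among all derivatives on its level. This holds for $i=0$. By (b),
\[
|\dot s_h^{p_{i+1}}|\ge(|A|-1)\,|\dot s_h^{p_i}|\ge3\,|\dot s_h^{p_i}|,
\]
while every other derivative on level $|p_{i+1}|$ has absolute value at most $|\dot s_h^{p_i}|$. Induction gives $|J_{hh}(p_i,p_0)|\ge3^i$. \qed

\subsection{Proof of Theorem \ref{T:main}}\label{A:main}

\paragraph{NEG.}
We prove \eqref{E:main} and the bounds $|\dot s|,|\dot y|\le1$ for all cells by induction on $|q-p|$. They hold at $q=p$. Let $q>p$. By the induction hypothesis, $Y^x\le1$ for all $p<x\le q$. Use $(1-\phi)^\alpha\le\sqrt{1-\phi}$ in \eqref{E:Rbound}. Lemma~\ref{L:walk} and the Cauchy--Schwarz inequality give
\[
|J-T|\le aK+b\sum\pi\,\phi\sigma\sqrt{1-\phi}
\le aK+2b\sqrt{K(1-T)}
\le(a+2b)\sqrt{K(1-T)},
\]
where the last step uses $K\le1-T$. As $a+2b=\kappa$, this proves \eqref{E:main}. It follows that $|J|\le T+\kappa(1-T)\le1$. Lemma~\ref{L:output} then bounds the output derivatives at $q$ and completes the induction.

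\paragraph{NVG.}
The argument in \cite{leifert} ends the storage by closing the FG beyond $p_\out$. In a Leaky cell this admits the input at those dates, which the definition of NVG excludes. We use the LGs instead, and this is where $D\ge2$ is needed.

Fix $c$ and $\eps\in(0,\frac12)$, and choose numbers $\eps_x>0$ with $\sum_{x\in\IN^D}\eps_x\le\eps$. Set $\phi^{p_\inp}=\eps$, and $\phi^x=1-\eps_x$ at all other dates. For each $x>p_\inp$ choose a direction $d(x)$ as follows.
\begin{itemize}
\item If $x\le p_\out$, choose it so that $x-e_{d(x)}\ge p_\inp$.
\item Otherwise, pick a coordinate in which $x$ exceeds $p_\out$, and let $d(x)$ be any other direction.
\end{itemize}
Choose the LGs so that $\la^x_{d(x)}\ge1-\eps_x$.

The exact derivative in question is
\[
\frac{\partial s_c^q}{\partial u_c^p}=(1-\phi^p)\,J_{cc}(q,p).
\]
By NEG it is at most $1$, and for $p\ne p_\inp$ its absolute value is at most $\eps$. It vanishes if $q\not\ge p$.

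Let $p=p_\inp\le q$. With probability at least $1-2\eps$, the walk from $q$ is not killed and always follows the chosen directions. If $q\le p_\out$, it then stops at $p_\inp$, so $T\ge1-2\eps$. Otherwise it always keeps a coordinate exceeding that of $p_\out$ and cannot reach $p_\inp$, so $T\le2\eps$. In both cases $K\le\eps$, and \eqref{E:main} gives $|J-T|\le\sqrt\eps$ for all values of the remaining activations. Any $\eps$ with $3\eps+\sqrt\eps\le\delta$ therefore satisfies the definition.

\paragraph{COD.}
This property involves no recurrent connection, and the argument of \cite{leifert} applies. We have $\partial y/\partial s=\omega\tanh'(s)$, and $\tanh'(s)\in[\frac25,1]$ for $|s|\le1$. The settings $\omega\ge\frac34$ and $\omega\le\frac14$ give $\delta_1=\frac3{10}$ and $\delta_2=\frac14$. \qed

\subsection{Proof of Corollaries \ref{C:tau} and \ref{C:other}}\label{A:cor}

\paragraph{Corollary \ref{C:tau}.}
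For (i), we have $1\le\sqrt\tau\sqrt{1-\phi}$. So \eqref{E:Rbound} holds with exponent $\frac12$ and with $W_\la\sqrt\tau$ in place of $b$. The NEG part of Appendix~\ref{A:main} now applies unchanged.

For (ii), use the block of the loop, for which $j=0$ and $N=2$. Take $m=\lceil\tau\rceil$ and $\phi_0=1-1/\tau$. At all copying dates and all coarse dates of positive height, set $\phi=\phi_0$ and $u=0$. The input unit and the FG have no recurrent weights, so the first term of \eqref{E:R} vanishes. A copying date now multiplies the state and its derivative by $\phi_0$.

Exactly one copying date lies between neighbouring coarse dates. Hence \eqref{E:state} becomes $s(x)=\phi_0^{2i}\,\E F(S(x)+Z_i)$, and again $Q\ge0$. The lower bound on $\dot s_h$ and the nonnegative terms of \eqref{E:gain} change only by powers of $\phi_0$ with exponent $O(Dm)$. As $\phi_0^m\ge\frac18$, the gain is at least $t\sqrt\tau/C'$ for a constant $C'$. If $t\sqrt\tau\ge4C'$, the last argument of Appendix~\ref{A:lower} gives exponential growth. Removing the saturation keeps the FGs at most $\phi_0$, because $\phi_0\ge\frac12$. \qed

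\paragraph{Corollary \ref{C:other}.}
For (i), use the block of the loop with $\alpha=0$. All its OGs equal $0$ or $1$. A LeakyLP layer with $\omega_0=\omega$ and $\omega_1=0$ therefore has the same states, outputs and derivatives.

For the LSTM Stable cell, set $\iota=1-\phi$ and take $\phi_*=1$. For $\alpha=0$ this only removes the first, nonnegative, term of the bracket in the recursion for $v$, so \eqref{E:gain} remains valid. The gates $\iota$ and $\phi$ are now saturated except at the coarse dates of height $0$ and at the resets. No OG is open at a predecessor of these dates, so $\dot\iota=\dot\phi=0$ everywhere. For both cells the saturation is removed as before, and this preserves $\iota=1-\phi$.

For (ii), repeat the induction of Appendix~\ref{A:main} with the hypotheses $|\dot s|\le1$ and $|\dot y|\le5$. The state equation is unchanged, so \eqref{E:main} holds with $5\kappa\le1$ in place of $\kappa$. Since $b\le\frac1{10}$, the derivative of $\bar s$ has absolute value at most $1+5b\le\frac32$. Each OG has a derivative of absolute value at most $\frac54$. Hence
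\[
|\dot y|\le1+\tfrac32+2\cdot\tfrac54=5,
\]
which completes the induction. NVG follows as before. Finally, $\partial y/\partial s$ lies between $\omega_0\tanh'(2)$ and $\omega_0$, which gives COD. \qed

\begin{thebibliography}{99}

\bibitem{bonassi} F.~Bonassi, M.~Farina and R.~Scattolini. On the stability properties of Gated Recurrent Units neural networks. \emph{Systems \& Control Letters} 157, 2021. arXiv:2011.06806.

\bibitem{cho} K.~Cho, B.~van Merri\"enboer, C.~Gulcehre, D.~Bahdanau, F.~Bougares, H.~Schwenk and Y.~Bengio. Learning phrase representations using RNN encoder--decoder for statistical machine translation. \emph{EMNLP}, 2014.

\bibitem{decarli} S.~De Carli, D.~Previtali, M.~Mazzoleni and F.~Previdi. Stability properties of Minimal Gated Unit neural networks. arXiv:2603.03017, 2026.

\bibitem{demeyer} B.~De Meyer. The maximal variation of a bounded martingale and the central limit theorem. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques} 34(1):49--59, 1998.

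\bibitem{graves} A.~Graves, S.~Fern\'andez and J.~Schmidhuber. Multi-dimensional recurrent neural networks. \emph{ICANN}, 2007. arXiv:0705.2011.

\bibitem{lstm} S.~Hochreiter and J.~Schmidhuber. Long short-term memory. \emph{Neural Computation} 9(8):1735--1780, 1997.

\bibitem{leifert} G.~Leifert, T.~Strau\ss, T.~Gr\"uning, W.~Wustlich and R.~Labahn. Cells in multidimensional recurrent neural networks. \emph{Journal of Machine Learning Research} 17(97):1--37, 2016. arXiv:1412.2620.

\bibitem{spn} S.~Liu et al. Learning affinity via spatial propagation networks. arXiv:1710.01020, 2017.

\bibitem{mz} J.-F.~Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel Journal of Mathematics} 27:252--276, 1977.

\bibitem{miller} J.~Miller and M.~Hardt. Stable recurrent models. \emph{ICLR}, 2019. arXiv:1805.10369.

\bibitem{orvieto} A.~Orvieto et al. Resurrecting recurrent neural networks for long sequences. \emph{ICML}, 2023.

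\bibitem{plstm} K.~P\"oppel, R.~Freinschlag, T.~Schmied, W.~Lin and S.~Hochreiter. pLSTM: parallelizable Linear Source Transition Mark networks. arXiv:2506.11997, 2025.

\bibitem{gspn} H.~Wang et al. Parallel sequence modeling via generalized spatial propagation network. arXiv:2501.12381, 2025.

\end{thebibliography}

\end{document}
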